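# Constant-Space Monitoring Below the Temporal Bandwidth in Noisy Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Constant-space elimination algorithms for dynamic Bayesian networks (DBNs) carry a table over the interface between slices. With $w$ binary interface variables, this table has $2^w$ entries. We ask how much memory *any* algorithm needs to monitor a DBN indefinitely, on arbitrary evidence, within relative error $\varepsilon$. We consider *noisy* DBNs, in which every variable with a parent in the previous slice has a strictly positive table, and identify a parameter $Q$ of the transition matrix, its *retention number*. A deterministic algorithm monitors every noisy DBN in $Q$ times polynomially many bits, where the polynomial is in the slice size, the bit length of the parameters and $\log(1/\varepsilon)$. Conversely, every positive transition matrix drives some DBN that requires $\Omega(Q)$ bits, even with randomization and constant error. For binary persistence networks whose persistent variables have table entries at least $\eta$, the worst-case memory is thus, up to polynomial factors, the size of an optimal error-detecting code. It is exponentially smaller than $2^w$ for every fixed $\eta>0$, at most $2^{0.71w}$ for $\eta=0.01$, and equal to $(2-2\eta)^{w/2}$ for $0.4\le\eta<0.5$. These results concern working memory only. The time per slice does not depend on the time span, but is much larger than that of elimination.

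**Keywords:** Dynamic Bayesian networks, monitoring, space complexity, temporal bandwidth, error-detecting codes.

## 1 Introduction

Monitoring is the task of reporting $Pr(X^t\mid \mathbf o^1,\ldots,\mathbf o^t)$ as the observations arrive. Since the process may run indefinitely, the memory used should not grow with $t$.

Darwiche [8] showed how to meet this requirement by constraining the order of variable elimination. He analyzed the resulting algorithms using the *temporal bandwidth* $w$, the number of variables in a slice that have children in the next one. Bilmes and Bartels [2] later optimized the boundary between past and future. These algorithms still hold a distribution over a set of variables separating the past from the future. In a heavily connected network, its size is the main obstacle.

Approximation can reduce this size under further assumptions. The guarantee of Boyen and Koller [5] holds on average over the evidence, and depends on the error made by factoring the belief state. Local filters [16, 17] require weak, local interactions. Sharan et al. [18] predict observations from a short window, again on average.

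For arbitrary evidence and arbitrary interactions, the general tool is Birkhoff's contraction theorem [3]. It shows that a filter with positive transitions eventually forgets its past [1, 13], so one may store a window of evidence in place of the belief state. But for $w$ bits that each flip with probability $\eta$, the window it prescribes has length about $((1-\eta)/\eta)^w$. This is at least $2^w$ whenever $\eta\le1/3$. We know of no earlier general bound below the smaller of these two costs.

We determine the memory needed for this task, over all algorithms, in terms of a new parameter $Q$. We establish three facts:

1. Every noisy DBN can be monitored indefinitely, on all evidence and to any fixed relative precision, in memory $Q$ up to polynomial factors.
2. For every positive transition matrix, this is optimal in the worst case over the networks that it drives. Randomization and low precision save only polynomial factors.
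3. Suppose the interface variables are binary, each has a bounded number of children in the next slice, and the tables of these children are bounded away from zero. Then $Q$ is exponentially smaller than $2^w$.

Informally, $Q$ is the largest number of states that can remain distinguishable for $Q$ slices. Distinctions that last longer must be stored, but there are few of them. Those that fade sooner may be far more numerous, but they can be recomputed from recent evidence. Accordingly, our algorithm keeps a short list of weighted states together with a window of evidence.

Several ingredients have antecedents. The idea that noise limits the memory of a dynamical system appears in [6], in a setting without evidence. Our parameter involves communication conditioned on an event at the receiver, which is studied in [10]. Lemma 1 adapts the spectral embedding argument behind higher-order Cheeger inequalities [12]. Our compression step is an approximate form of Carathéodory reduction, known in numerical integration as recombination [15].

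Section 2 fixes the model. Section 3 defines the retention number and states the structural theorem on which the algorithm rests. Sections 4 and 5 give the algorithm and the lower bound. Section 6 evaluates both for persistence networks, and Section 7 concludes. All proofs are in Appendix A.

## 2 Monitoring

We consider DBNs with $n$ variables per slice and the same conditional probability tables (CPTs) at every slice after the first. Each variable has at most $2^b$ values, and each CPT entry is a multiple of $2^{-b}$. We write $s=nb$. Logarithms are to base 2 unless written $\ln$.

The *forward interface* consists of the variables with children in the next slice [8]. We call its instantiations *states* and denote their set by $\Omega$, so $|\Omega|\le2^s$. The *transition matrix* $K(x,v)$ is the probability that the whole next slice takes the instantiation $v$, given the state $x$.

**Definition 1** *A DBN is noisy if every variable with a parent in the previous slice has a strictly positive CPT.*

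All other variables, including sensors, may be deterministic. Some such assumption is necessary. If a hidden bit never changes and is observed through a symmetric noisy sensor, a monitor must keep an unbounded counter.

An *observation* instantiates any subset of a slice, and the evidence may be any sequence of observations with positive probability. A monitor reads each observation once. It has *relative error* $\varepsilon$ if, at every time $t$, it can report $Pr(\mathbf u\mid\mathbf o^1,\ldots,\mathbf o^t)$ within a factor $1\pm\varepsilon$, for every instantiation $\mathbf u$ of any variables in slice $t$. Memory is counted in bits and includes all stored evidence and scratch space. The CPTs are read-only and are not counted.

For an observation $\mathbf o$, let $A_{\mathbf o}(x,x')$ be the sum of $K(x,v)$ over all $v$ consistent with $\mathbf o$ and $x'$. The unnormalized belief state is the row vector that evolves by $\alpha_t=\alpha_{t-1}A_{\mathbf o^t}$. In a noisy DBN, whether $K(x,v)$ vanishes does not depend on $x$. Hence

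$$\text{each column of }A_{\mathbf o}\text{ is zero or has all its entries in }[2^{-s},1].\tag{1}$$

Consider a window of possible observations $\mathbf o_1,\ldots,\mathbf o_W$ after the first slice. Define positive column vectors by $h_W=\mathbf 1$ and $h_{i-1}=A_{\mathbf o_i}h_i$. Define stochastic matrices by

$$P_i(x,x')=\frac{A_{\mathbf o_i}(x,x')\,h_i(x')}{h_{i-1}(x)},\qquad P=P_1\cdots P_W.$$

We call $P$ the *window matrix*. A belief $\alpha$ at the start of the window leads to the belief $pP$ at its end, where $p$ is the distribution proportional to $\alpha(x)h_0(x)$.

## 3 The Retention Number

**Definition 2** *The retention number $Q(K)$ of a stochastic matrix $K$ is the largest $k$ for which there are rows $x_1,\ldots,x_k$ and nonnegative functions $\beta_1,\ldots,\beta_k$ such that the numbers $M_{ij}=\sum_vK(x_i,v)\beta_j(v)$ satisfy*

$$M_{ii}>0\quad\text{and}\quad\sum_{j\ne i}M_{ij}\le\frac{M_{ii}}k\qquad\text{for every }i.$$

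*The retention number of a DBN is that of its transition matrix.*

One may think of $x_i$ as encoding message $i$, and of $\beta_j(v)$ as the probability of decoding $v$ as message $j$. The decoder may also reject $v$, and errors are counted conditionally on acceptance. This models evidence, which can rule out most outcomes of a transition. An error rate of $1/k$ allows a message to survive about $k$ slices.

**Proposition 1** *$1\le Q(K)\le\operatorname{rank}K$, and $Q(KG)\le Q(K)$ for every stochastic matrix $G$.*

We say that $K$ *drives* a DBN if the transition matrix of the DBN has the form $KG$. This holds whenever the temporal edges produce a variable according to $K$, and the rest of the slice depends on the past only through that variable.

Birkhoff's theorem says that the rows of a sufficiently long window matrix are nearly equal. The next theorem says that any $16(Q+1)$ rows are nearly linearly dependent after a window that may be exponentially shorter.

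**Theorem 1** *Consider a noisy DBN with retention number at most $q$, where $q$ is an integer, and let $k=16(q+1)$. Let $P$ be the matrix of any window of length $W$. For any $k$ distinct states, there is a real row vector $c$ supported on them such that*

$$\|c\|_2=1\quad\text{and}\quad\|cP\|_1\le\sqrt k\,\exp\!\Big(-\frac W{128(q+1)}\Big).$$

## 4 A Constant-Space Algorithm

The algorithm does not need to know $Q$. It maintains a guess $q$, initially 1, and uses the parameters

$$r=4s+7+\lceil\log(1/\varepsilon)\rceil,\qquad\xi=2^{-r},\qquad k=16(q+1),\qquad W=128(q+1)r.$$

It stores a *summary* and a *buffer*. The summary represents a belief $\tilde\alpha$ at some past time, and the buffer holds the observations received since then.

The first summary is just $\mathbf o^1$, which represents $\alpha_1$ exactly. Every later summary consists of a sparse nonnegative vector $\tilde p$ and a window of observations. It represents $\tilde\alpha=\tilde pP$, where $P$ is the matrix of that window.

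On receiving $\mathbf o^t$ with $t\ge2$, algorithm MON proceeds as follows:

1. If the buffer holds $W$ observations, call COMPRESS.
   - If it returns $\tilde p$, make $\tilde p$ and the buffer the new summary, and start an empty buffer.
   - If it fails, double $q$ and keep the old summary and buffer.
2. Append $\mathbf o^t$ to the buffer.
3. Answer queries by propagating $\tilde\alpha$ through the buffer.

To define COMPRESS, let $P$ and $h_0$ belong to the buffered window, and let $p$ be the distribution proportional to $\tilde\alpha(x)h_0(x)$. Start with $\tilde p=0$. For each state $x$ in turn:

1. Set $\tilde p(x)$ to $p(x)$, rounded down to a multiple of $\xi$.
2. If the support $U$ of $\tilde p$ now has $k$ states:
   - (a) Let $P_U$ consist of the rows of $P$ in $U$, and let $\Gamma=(P_UP_U^{\top}+\xi^2I)^{-1}$. Let $\Gamma_{ii}$ be its largest diagonal entry, and let $c$ be row $i$ of $\Gamma$ divided by $\Gamma_{ii}$.
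   - (b) If $\|cP_U\|_1>2^{s+1}\xi$, fail.
   - (c) Subtract from $\tilde p$ the largest multiple of $c$ that leaves it nonnegative. Round its entries down to multiples of $\xi$.

Step 2(c) removes at least one state from the support while hardly changing $\tilde pP$. The objects $\tilde\alpha,p,P,\Gamma$ and $c$ are never written down. Their bits are recomputed from the stored data when needed.

**Theorem 2** *Let $0<\varepsilon<1$. On every noisy DBN and every evidence sequence, MON has relative error $\varepsilon$ at all times. It is deterministic and uses*

$$O(Qsr)+(s+\log r)^{O(1)}$$

*bits of memory, where $Q$ is the retention number and $r=O(s+\log(1/\varepsilon))$. Its time per slice and per query is at most $2^{(s+\log r)^{O(1)}}$, independently of $t$.*

## 5 A Matching Lower Bound

Call a monitor *weak* if it may use randomness and only has to do the following. On each evidence sequence, it must report one requested single-variable marginal at the last slice within additive error $0.1$, with probability at least $2/3$. Its running time is unrestricted.

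**Theorem 3** *Let $K$ be a stochastic matrix with at most $2^s$ rows and columns, whose entries are positive multiples of $2^{-s}$, and suppose $Q(K)\ge400$. Then $K$ drives a noisy DBN, with four variables per slice and $b=O(s)$, on which every weak monitor needs $\Omega(Q(K))$ bits. Evidence sequences of length at most $Q(K)$ suffice.*

By Proposition 1 and Theorem 2, the worst-case memory over noisy networks driven by $K$ is therefore $Q(K)$, up to factors polynomial in $n$, $b$ and $\log(1/\varepsilon)$. A particular network may need less, for example when its sensors are uninformative.

## 6 Persistence Networks

A *persistence edge* joins a variable to its own copy in the next slice. Networks in which all temporal edges are of this kind are singled out in [8], and they include factorial hidden Markov models. For these networks the retention number leads to a coding problem. Let $d$ denote Hamming distance.

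**Definition 3** *For $0<\lambda<1$, let $S(w,\lambda)$ be the largest size of a set $C\subseteq\{0,1\}^w$ such that*

$$\sum_{x,y\in C,\ x\ne y}\lambda^{d(x,y)}\le1.$$

The sum is over ordered pairs. Up to normalization, it is the probability of undetected error of the code $C$ on a binary symmetric channel [14].

**Theorem 4** *Fix $0<\eta<1/2$ and let $\lambda=\eta/(1-\eta)$. Consider DBNs whose forward interface consists of $w$ binary variables. Suppose each has at most $\Delta$ children in the next slice, and all CPT entries of these children are at least $\eta$.*

- *(a) Every such DBN has $Q\le S(w,\lambda^\Delta)$.*
- *(b) For all large $w$, some such DBN with only persistence edges, and with $s$ polynomial in $w$, requires $\Omega(S(w,\lambda))$ bits of every weak monitor.*
- *(c) For all large $w$, some such DBN with only persistence edges, $O(w^2)$ binary variables per slice and at most two parents per variable requires $\Omega((2-2\eta)^{w/2})$ bits of every weak monitor.*

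Part (a) places no restriction on edges within a slice. Persistence networks have $\Delta=1$, so their worst-case memory is $S(w,\lambda)$ up to polynomial factors. We now estimate this quantity by classical coding arguments. Let $H$ be the binary entropy function.

**Theorem 5** *Fix $0<\eta<1/2$, and let $\lambda=\eta/(1-\eta)$ and $L=\log(1/\lambda)$.*

- *(a) Let $R$ be the root in $(0,L)$ of $R+H(R/(2L))=1$. Then $R<1$ and $S(w,\lambda)\le w^{O(1)}2^{Rw}$.*
- *(b) Let $R'$ be the root in $(0,L/2)$ of $R'+H(R'/L)=1$. If $R'/L\ge\eta$, then $S(w,\lambda)=\Omega(2^{R'w})$.*
- *(c) $S(w,\lambda)\ge\lfloor(2-2\eta)^{w/2}\rfloor$. If $\eta\ge2/5$, then $S(w,\lambda)=O(w\,(2-2\eta)^{w/2})$.*

Table 1 evaluates these bounds. Even a noise level of one in a million lowers the exponent substantially.

| $\eta$ | Belief state or Birkhoff window | MON, at most | Any monitor, at least |
|---|---|---|---|
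| $10^{-6}$ | 1 | 0.86 | 0.76 |
| 0.001 | 1 | 0.77 | 0.65 |
| 0.01 | 1 | 0.71 | 0.57 |
| 0.1 | 1 | 0.57 | 0.42 |
| 0.4 | 0.585 | 0.132 | 0.131 |

Table 1: Worst-case memory for binary persistence networks. An entry $a$ stands for $2^{aw}$ bits, up to polynomial factors. The gap between the last two columns comes from our estimates of $S(w,\lambda)$ and from rounding. By Theorem 4, MON attains the optimal exponent in every row.

## 7 Conclusion

Monitoring a noisy DBN does not require storing its belief state. It suffices to keep $O(Q)$ weighted states and $O(Qr)$ recent observations. In the worst case over the networks driven by a given matrix, no algorithm can improve on this by more than polynomial factors. For binary persistence networks, the memory exponent is exactly that of a coding problem, which we have determined for $\eta\ge2/5$.

The main limitation is time. MON recomputes long matrix products in very little space, which takes time quasi-polynomial in $2^s$ for fixed $\varepsilon$. We do not know whether the optimal memory can be combined with time $2^{O(s)}$ per slice.

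## A Proofs

For finite random variables $X$ and $Y$, let $L^2(X)$ be the space of functions on the support of $X$, with inner product $E[f(X)f'(X)]$. The map $g\mapsto E[g(Y)\mid X]$ takes $L^2(Y)$ to $L^2(X)$. We denote its singular values by $1=\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros.

The following lemma turns singular values close to 1 into a code.

**Lemma 1** *Suppose $\sigma_m^2\ge1-\delta$, where $0<\delta\le1/4$. Then there are at least $m/8$ values $x_i$ of $X$, and pairwise disjoint sets $B_i$, such that $Pr(Y\notin B_i\mid X=x_i)\le16\delta$.*

Let $g_1,\ldots,g_m$ be orthonormal singular functions in $L^2(Y)$ for the $m$ largest singular values. Put

$$G(y)=(g_1(y),\ldots,g_m(y)),\qquad F(x)=E[G(Y)\mid X=x],$$

$$e(x)=E\big[\|G(Y)-F(x)\|^2\mid X=x\big],$$

where norms are Euclidean. The matrix $E[F(X)F(X)^\top]$ is diagonal with entries $\sigma_i^2$. Hence $E\langle F(X),u\rangle^2\le1$ for every unit vector $u$. Also

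$$E\|F(X)\|^2\ge m(1-\delta),\qquad E\,e(X)=m-E\|F(X)\|^2\le m\delta.$$

Call $x$ in the support of $X$ *good* if $F(x)\ne0$ and $e(x)\le4\delta\|F(x)\|^2$. The other values contribute at most $m/4$ to $E\|F(X)\|^2$, so the good values contribute at least $m/2$.

Choose a maximal list $x_1,\ldots,x_\ell$ of good values whose directions $u_i=F(x_i)/\|F(x_i)\|$ are pairwise at least $60^\circ$ apart. By maximality, every good $x$ satisfies $\langle F(x),u_i\rangle\ge\|F(x)\|/2$ for some $i$. Therefore

$$\frac m2\le4\sum_{i=1}^{\ell}E\langle F(X),u_i\rangle^2\le4\ell,$$

and $\ell\ge m/8$.

Let $B_i=\{y:\|G(y)-F(x_i)\|<\|F(x_i)\|/2\}$. For $y\in B_i$, the vector $G(y)$ makes an angle of less than $30^\circ$ with $u_i$. The sets $B_i$ are thus disjoint. By Markov's inequality,

$$Pr(Y\notin B_i\mid X=x_i)\le\frac{4e(x_i)}{\|F(x_i)\|^2}\le16\delta.\qquad\square$$

### Proof of Proposition 1

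Taking $k=1$ and $\beta_1=1$ shows that $Q(K)\ge1$. The matrix $M$ of Definition 2 is strictly diagonally dominant, so $k=\operatorname{rank}M\le\operatorname{rank}K$. If functions $\beta_j$ satisfy the definition for $KG$, then the functions $G\beta_j$ give the same matrix $M$ for $K$. □

### Proof of Theorem 1

Let $m=8(q+1)$ and $\delta=1/(32(q+1))$, so that $k=2m$. Let $X_0,\ldots,X_W$ be the Markov chain with transition matrices $P_1,\ldots,P_W$, where $X_0$ is uniform on the $k$ given states. Let $T_t:L^2(X_t)\to L^2(X_{t-1})$ be conditional expectation.

We claim that $\sigma_m(T_t)^2<1-\delta$ for every $t$. Otherwise Lemma 1 provides $q+1$ states $x_i$ and disjoint sets $B_i$ with $P_t(x_i,B_i)\ge1-16\delta$. For a slice instantiation $v$ with state $x'$, define $\beta_j(v)=h_t(x')$ if $v$ is consistent with $\mathbf o_t$ and $x'\in B_j$. Otherwise let $\beta_j(v)=0$. Then $M_{ij}=h_{t-1}(x_i)P_t(x_i,B_j)$, so $M_{ii}>0$ and

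$$\sum_{j\ne i}\frac{M_{ij}}{M_{ii}}\le\frac{16\delta}{1-16\delta}\le32\delta=\frac1{q+1}.$$

This gives $Q\ge q+1$, a contradiction. The claim follows, and it implies

$$\prod_{i\le2m}\sigma_i(T_t)\le(1-\delta)^{m/2}.$$

Horn's inequality [9] states that $\prod_{i\le k}\sigma_i(AB)\le\prod_{i\le k}\sigma_i(A)\sigma_i(B)$. Applying it to $T=T_1\cdots T_W$ gives

$$\sigma_k(T)^{2m}\le\prod_{i\le2m}\sigma_i(T)\le(1-\delta)^{mW/2},$$

and hence $\sigma_k(T)\le e^{-\delta W/4}$.

The space $L^2(X_0)$ has dimension $k$. It therefore contains a function $f$ of norm 1 whose image under the adjoint $T^*$ has norm $\sigma_k(T)$. By the Markov property, $(T^*f)(y)=E[f(X_0)\mid X_W=y]$. Thus

$$\frac1k\sum_y\Big|\sum_xf(x)P(x,y)\Big|=E\big|(T^*f)(X_W)\big|\le\sigma_k(T).$$

Since $\sum_xf(x)^2=k$, the vector $c=f/\sqrt k$ has the required properties. □

### Proof of Theorem 2

*COMPRESS succeeds once $q\ge Q$.* Whenever Step 2(a) is reached, we have $k\le|\Omega|\le2^s$. Theorem 1 gives a unit vector $c_0$ with

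$$\|c_0P_U\|_2\le\|c_0P_U\|_1\le2^{s/2}e^{-r}\le\xi,$$

where the last step uses $r\ge4s$. So the positive definite matrix $\Gamma^{-1}$ has an eigenvalue at most $2\xi^2$. The trace of $\Gamma$ is then at least $1/(2\xi^2)$, and $\Gamma_{ii}\ge1/(2k\xi^2)$. It follows that

$$\|cP_U\|_2^2\le c\,\Gamma^{-1}c^\top=\frac1{\Gamma_{ii}}\le2k\xi^2.$$

By Cauchy–Schwarz, $\|cP_U\|_1\le\xi\sqrt{2k|\Omega|}\le2^{s+1}\xi$. The test in Step 2(b) passes, and so $q\le2Q$ at all times.

*Error of one successful call.* Let $p'$ be the restriction of $p$ to the states processed so far. We show by induction that each state adds at most $6\cdot2^s\xi$ to $\|\tilde pP-p'P\|_1$.

As long as this holds, the accumulated error is at most $6\cdot4^s\xi\le1$. Since $\tilde p\ge0$ and $P$ is stochastic, the total weight of $\tilde p$ is then at most 2. Step 1 adds at most $\xi$ to the error. In Step 2(c), the multiple of $c$ subtracted is at most 2, because $c_i=1$. By the test in Step 2(b), the subtraction adds at most $4\cdot2^s\xi$. The rounding adds at most $k\xi\le2^s\xi$. This completes the induction, and at the end

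$$\|\tilde pP-pP\|_1\le6\cdot4^s\xi.$$

By (1), each column of $P_W$, and hence of $P$, is zero or has all its entries at least $2^{-s}$. So $\tilde pP$ and $pP$ have the same support, and agree on it within a factor $1\pm6\cdot8^s\xi$.

*Errors do not accumulate.* For nonnegative vectors with the same support, the Hilbert distance is

$$\operatorname{dist}(\alpha,\alpha')=\max_{x,y}\ \ln\frac{\alpha(x)\alpha'(y)}{\alpha'(x)\alpha(y)},$$

with $x,y$ ranging over the support. It ignores scaling and satisfies the triangle inequality.

Birkhoff's theorem [3] states that a positive matrix $A$ contracts this distance by the factor $\tanh(\Theta/4)$, where $\Theta$ is the largest distance between two rows of $A$. By (1), the nonzero columns of each $A_{\mathbf o}$ form a positive matrix with $\Theta\le\ln4^s$. The factor is thus at most $(2^s-1)/(2^s+1)\le1-2^{-s}$.

Let $d_j$ be the distance between the belief represented by the $j$th summary and the true belief at the same time. Then $d_1=0$. Since $\ln\frac{1+u}{1-u}\le3u$ for $0\le u\le1/2$,

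$$d_{j+1}\le(1-2^{-s})d_j+18\cdot8^s\xi.$$

Hence $d_j\le18\cdot16^s\xi\le\varepsilon/4$ for all $j$.

A query at time 1 is computed directly. At later times the buffer contains the current observation. The true answer is then $\alpha f/\alpha g$, where $\alpha$ is the true belief at the time of the summary, and $f,g$ are nonnegative column vectors determined by the buffer and the query. Replacing $\alpha$ by $\tilde\alpha$ changes this ratio by a factor within $e^{\pm\varepsilon/4}$. Rounding the answer to relative precision $\varepsilon/4$ keeps it within $1\pm\varepsilon$.

*Memory and time.* The algorithm stores $O(Qr)$ observations of $O(s)$ bits each, and $O(Q)$ states with weights of $O(r)$ bits each. This is $O(Qsr)$ bits.

For the scratch space we use two standard facts. Iterated products and inverses of integer matrices, as well as integer sums, products, quotients and comparisons, are computable in uniform NC [7]. Every function in uniform NC is computable in space polylogarithmic in its input length [4]. The same holds for rational inputs, by clearing denominators, and for a constant number of compositions.

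One iteration of COMPRESS, or one query, is such a composition. Its input consists of the stored weights, the matrices $A_{\mathbf o}$ for the stored observations and the query, and $\alpha_1$ while the first summary is in use. Since $Q\le2^s$, this input has length $2^{O(s)}r$. Any bit of it can be produced from the stored data and the CPTs in space $(s+\log r)^{O(1)}$. Updated weights are written to a second list, which then replaces the first.

Each iteration or query therefore takes scratch space $(s+\log r)^{O(1)}$ and time exponential in this quantity. There are at most $2^s$ iterations per slice. □

### Proof of Theorem 3

*Preparing the code.* Let $Q=Q(K)$, and take $x_i$ and $\beta_j$ from Definition 2. Scale the $\beta_j$ by a common factor so that $\max_y\sum_j\beta_j(y)=1$. Every row of $M$ then sums to at least $2^{-s}$, and so $M_{ii}\ge2^{-s-1}$.

Round each $\beta_j$ down to multiples of $2^{-s-2}$, and let $M$ now denote the resulting matrix. No entry has increased, and each diagonal entry has kept at least half its value. The numbers $E_{ij}=M_{ij}/M_{ii}$, for $i\ne j$, therefore sum to at most 2. At least half of the columns of $E$ sum to at most $4/Q$. Keep $k=\lfloor Q/200\rfloor$ of these indices and rename them $1,\ldots,k$. With $\kappa=1/(50k)$, we have

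$$\sum_{i\ne j}E_{ij}\le\kappa\qquad\text{for every }j.\tag{2}$$

Let $\gamma=2^{-2s-6}$. Choose binary fractions $g_j$ of $O(s)$ bits with $\gamma\le g_jM_{jj}\le(1+\kappa)\gamma$.

*The network.* Each slice has four variables:

- $Y$ has the previous copy of $X$ as its parent, and its CPT is $K$.
- $J\in\{0,\ldots,k\}$ has parent $Y$, with $Pr(J=j\mid y)=\beta_j(y)$ for $j\ge1$.
- $X$ equals $x_J$, or $x_1$ if $J=0$.
- $O$ is a sensor with parent $J$.

Given $J=j\ge1$, the sensor takes the value *idle* with probability $g_j$. For each $2\le i\le k$, it takes the value *raise $i$* with probability $4g_j$ if $j=i$ and $g_j$ otherwise. It takes the value *ask $i$* with probability $\gamma$ if $j\in\{1,i\}$ and 0 otherwise.

All these values have probability 0 when $J=0$. Their total is at most 1 by the choice of $\gamma$, and one further value takes the remaining probability. In the first slice, the values $1,\ldots,k$ of $J$ have equal positive probability. This DBN is noisy and is driven by $K$.

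*Storing bits.* Given bits $z_2,\ldots,z_k$, observe *idle* at time 1. At each time $2\le i\le k$, observe *raise $i$* if $z_i=1$ and *idle* otherwise.

Let $u^t_j=Pr(J^t=j,\mathbf o^1,\ldots,\mathbf o^t)/g_j$, scaled by a common constant so that $u^1_j=1$. Then

$$u^{t+1}_j=m_j\sum_iu^t_i\,g_iM_{ij},$$

where $m_j=4$ if $j$ is raised at time $t+1$, and $m_j=1$ otherwise. Let $a^t_j$ be 4 if $j$ has been raised by time $t$, and 1 otherwise. Using (2) and $a^t_i\le4a^t_j$, induction gives

$$a^t_j\ \le\ \frac{u^t_j}{\gamma^{t-1}}\ \le\ \big((1+\kappa)(1+4\kappa)\big)^{t-1}a^t_j.$$

Now observe *ask $i$* at time $k+1$. One more step of the same estimate shows that the posterior odds of $J=i$ against $J=1$ are within a factor $e^{5\kappa k}=e^{0.1}$ of $4^{z_i}$. No other value of $J$ is possible. So the posterior probability of $J=i$ is below $0.53$ if $z_i=0$, and above $0.78$ if $z_i=1$.

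The memory of a weak monitor at time $k$ thus lets one recover any requested bit $z_i$ with probability at least $2/3$. The randomized one-way communication complexity of this index problem on $k-1$ bits is $\Omega(k)$ [11]. The memory is therefore $\Omega(Q)$. □

### Proof of Theorem 4

(a) Let $\mu=\lambda^\Delta$. Changing one variable of $x$ affects at most $\Delta$ factors of $K(x,v)$, each by a ratio of at least $\lambda$. So $K(x,v)\ge\mu^{d(x,x')}K(x',v)$ for all $v$. In Definition 2, this gives $M_{ij}\ge\mu^{d(x_i,x_j)}M_{jj}$. Hence

$$1\ge\sum_{i\ne j}\frac{M_{ij}}{M_{ii}}\ge\sum_{i<j}\mu^{d(x_i,x_j)}\Big(\frac{M_{jj}}{M_{ii}}+\frac{M_{ii}}{M_{jj}}\Big)\ge\sum_{i\ne j}\mu^{d(x_i,x_j)}.$$

The $x_i$ are therefore distinct and satisfy Definition 3.

(b) Let the interface consist of $w$ independent chains, initially uniform, each flipping with probability $\eta$. Round $\eta$ up to $O(\log w)$ bits, finely enough that each $\lambda^{d(x,y)}$ at most doubles.

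Take $C$ of size $S=S(w,\lambda)$. After rounding, at least half of its words $x$ satisfy $\sum_{y\in C\setminus\{x\}}\lambda^{d(x,y)}\le4/S$. Choose $\lfloor S/4\rfloor$ of them as the $x_j$, and let $\beta_j$ be the indicator of $x_j$. These satisfy Definition 2.

Apply the construction of Theorem 3 to this code, but identify $X$ with $Y$. Every observation used there forces $J\ne0$, and hence $Y=x_J$. The analysis is therefore unchanged, and all temporal edges are now persistence edges.

(c) Let $D=(2-2\eta)^w$. For a uniform word $y$, we have $E\lambda^{d(0,y)}=((1+\lambda)/2)^w=1/D$. Let $k$ be the largest power of two not exceeding $\sqrt D/10$.

A random linear map from $\mathbb F_2^{\log k}$ to $\mathbb F_2^w$ sends each nonzero vector to a uniform word. For some such map, the sum of $\lambda^{d(0,y)}$ over the images of nonzero vectors is at most $k/D<1$. This map is injective. Let $C$ be its image. After $\eta$ is rounded, the sum is at most $2k/D\le1/(50k)$. By linearity, $C$ satisfies (2).

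Use the chains of (b) with $x_1=0$, and replace $J$ and $O$ as follows. Observed uniform root variables spell out a word $y$ and one of the modes *idle*, *raise* and *ask*. A circuit of $O(w^2)$ deterministic two-input gates computes two bits:

- The first says that $X\in C$ and, in mode *ask*, that $X\in\{0,y\}$.
- The second says that the mode is *raise* and $X=y$.

A binary sensor fires with probability 0 if the first bit is false, 1 if both bits are true, and $1/4$ otherwise. It is always observed to fire.

Since all $M_{jj}$ are equal, these likelihoods are proportional to those in Theorem 3 with equal $g_j$. The final query is a coordinate of $X$ at which $y$ is 1. The same argument gives a bound of $\Omega(k)$. □

### Proof of Theorem 5

(a) The function $R+H(R/(2L))$ increases from 0 to $L+1$ on $[0,L]$. So the root exists, and it is less than 1.

Let $C$ satisfy Definition 3, and suppose $|C|\ge2^{Rw+1}$. At least half of its words $x$ have $\sum_{y\in C\setminus\{x\}}\lambda^{d(x,y)}\le2/|C|$. Any two of these are at distance at least $Rw/L$. The Hamming balls of radius $\lceil Rw/(2L)\rceil-1$ around them are disjoint. Each contains at least $2^{wH(R/(2L))}/w^{O(1)}$ words. Hence $|C|\le w^{O(1)}2^{Rw}$.

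(b) Put $\theta=R'/L$ and $z=\theta/(1-\theta)$, so that $z\ge\lambda$. Two independent uniform words are at distance less than $\theta w$ with probability at most $2^{-w(1-H(\theta))}=2^{-R'w}$. The larger distances contribute to $E\lambda^{d}$ at most

$$2^{-w}\sum_{j\ge\theta w}\binom wj\lambda^j\le2^{-w}(\lambda/z)^{\theta w}(1+z)^w=2^{-2R'w}.$$

Draw $m=\lfloor2^{R'w}/8\rfloor$ independent uniform words. By Markov's inequality, with positive probability there are at most $m/2$ close pairs and the other pairs contribute at most 1. Deleting one word from each close pair leaves at least $m/2$ words that satisfy Definition 3.

(c) Let $D=(2-2\eta)^w$. For $\lfloor\sqrt D\rfloor$ independent uniform words, the sum in Definition 3 has expectation less than 1. A choice with sum less than 1 has distinct words, which proves the lower bound.

For the upper bound, write words as $\pm1$ vectors. Put $a=\frac12\ln(1/\lambda)$ and $\rho=\tanh a=1-2\eta$. Then

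$$\lambda^{d(x,y)}=e^{-aw}e^{a\langle x,y\rangle},\qquad D=(1+\rho)^w.$$

Let $Z$ be a sum of $w$ independent uniform signs. We use Sidelnikov's inequality [19]:

$$\sum_{x,y\in C}\langle x,y\rangle^j\ge|C|^2\,EZ^j.$$

To verify it, expand the left side as $\sum_{i_1,\ldots,i_j}\big(\sum_{x\in C}x_{i_1}\cdots x_{i_j}\big)^2$ and keep the tuples in which every index occurs an even number of times.

Let $m$ be the least odd integer that is at least $aw\rho$. Since $m$ is odd, $e^z\ge\sum_{j\le m}z^j/j!$ for every real $z$. So every $C$ in Definition 3 satisfies $1\ge|C|^2\Phi-|C|\Psi$, where

$$\Phi=e^{-aw}\sum_{j\le m}\frac{a^jEZ^j}{j!},\qquad\Psi=e^{-aw}\sum_{j\le m}\frac{(aw)^j}{j!}.$$

The full series for $\Phi$ has nonnegative terms and sum $e^{-aw}\cosh^wa=1/D$. Viewed as a distribution on $j$, it has mean $aw\tanh a\le m$. Markov's inequality gives $\Phi\ge1/((m+1)D)$.

Since $\rho^{j-m}\ge1$ for $j\le m$, and $m\le aw\rho+2$,

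$$\Psi\le e^{-aw}\rho^{-m}e^{aw\rho}\le\rho^{-2}e^{-aw\varphi(\rho)},\qquad\text{where }\varphi(\rho)=1-\rho+\rho\ln\rho.$$

We claim that $a\varphi(\rho)\ge\frac12\ln(1+\rho)$ for $\rho\le0.2$. The function $\varphi$ is decreasing, and $a\ge\rho\ge\ln(1+\rho)$. For $\rho\le0.18$ we have $\varphi(\rho)>0.51$. For $0.18\le\rho\le0.2$ we have $\varphi(\rho)>0.47$ and $\rho/\ln(1+\rho)>1.08$. The claim holds in both cases.

For $\eta\ge2/5$ it follows that $\Psi\le\rho^{-2}D^{-1/2}$, and therefore

$$|C|\le\Phi^{-1/2}+\Psi/\Phi=O(w\sqrt D).\qquad\square$$
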